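# Age of Information for Updates with Distortion: One Short Proof for Constant and Age-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a receiver that requests $N$ updates over a horizon $T$, where each update must be processed long enough to meet a distortion constraint. Bastopcu and Ulukus found the age-optimal policies when the processing time required at age $y$ is a constant $c$, is $\alpha y$ with $\alpha>0$, or is $(c-\alpha y)^+$ with $0<\alpha<\frac12$. They used a separate Lagrangian analysis for each case. We obtain all of these policies from one argument, valid for the requirement $(c+ry)^+$ with $c\ge0$ and $r>-\frac12$. Whenever the problem is feasible, it has a unique optimal policy. This policy uses the least allowed processing, and requests an update once the provider is idle and the age has reached a fixed threshold, which we give in closed form. The proof expands a quadratic and sums by parts.

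## I. Introduction

Age of information measures how stale a receiver's knowledge of a source is [1], [2]. When an update has to be computed before it is delivered, freshness competes with accuracy, since the data grow older while their distortion is being reduced.

We consider the model of this trade-off due to Bastopcu and Ulukus [3]. A receiver makes $N$ requests in $[0,T]$, and a provider chooses how long to process each one. The allowed distortion may be constant, may decrease with the receiver's age, or may increase with it. The main result of [3], developed in its Sections III and IV, is the age-optimal policy for one specific constraint of each kind. The derivation uses the KKT conditions of four convex programs and four structural lemmas.

In this paper, we give a shorter proof of this result. All three constraints ask for a processing time of at least $(c+ry)^+$ at age $y$, for some $c\ge0$ and $r>-\frac12$. Moreover, all of the optimal policies follow one threshold rule. We therefore compare the threshold policy directly with an arbitrary feasible policy. The difference in total age is at least a sum of squares plus a linear term, and summation by parts shows that the linear term is nonnegative. This gives optimality and uniqueness together. There is no need to show first that an optimum exists, that it uses minimal processing, or which of its constraints are active.

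### A. Related Work

The closest work is [3], whose arXiv numbering we use. The model and the optimal policies for its three constraints are due to that paper, and we know of no other proof for its age-dependent cases. We use none of its lemmas. Our argument also makes explicit the first request time and the feasibility boundary left implicit in [3, Sec. IV-B], and it avoids an incorrect step in the proof of [3, Lemma 4]; see Section V-B.

The constant case appeared first in the conference version [4]. It is also the single-hop problem of Arafa and Ulukus [5] with all energy available at time zero. Both papers use KKT conditions.

Waiting until the age reaches a threshold is a known idea. Yates [6] and Sun et al. [7, Theorem 4] obtain such rules for random service times that the policy does not control, over an infinite horizon. Yao, Wang and Shroff [8] obtain threshold rules in a slotted model with an age-dependent distortion requirement. Tang et al. [9] study age-dependent update durations for caching. In our setting, each request time changes the next processing time, and this coupling is what the proof has to handle.

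Our tools are classical. Lemma 1 is an Abel summation, and for $r=1$ its first part is a case of Chebyshev's sum inequality. Its weights play the role of Lagrange multipliers, but no duality theory is needed.

## II. System Model and Problem Formulation

Fix $N\ge1$ and $T>0$. The age is zero at time zero. The $N$ requests divide $[0,T]$ into intervals of lengths $y_1,\dots,y_{N+1}$. Update $i$ is sampled when it is requested and is delivered after a processing time $c_i$. Delivery must occur no later than the next request, or than $T$ if $i=N$. Thus $y_i$ is the receiver's age at the $i$th request.

The age in interval $i+1$ equals the time since the $i$th request, plus $y_i$ during the first $c_i$ time units. Hence the total age over $[0,T]$ is

$$A=\frac12\sum_{i=1}^{N+1}y_i^2+\sum_{i=1}^{N}c_iy_i. \tag{1}$$

Distortion decreases with processing time, so a bound on the distortion is a lower bound $c_i\ge g(y_i)$. We take

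$$g(y)=(c+ry)^+,\qquad c\ge0,\quad r>-\tfrac12,$$

where $x^+=\max\{x,0\}$. Minimizing the average age $A/T$ is then the problem

$$\min_{\{y_i,c_i\}}\ A\quad\text{s.t.}\quad\sum_{i=1}^{N+1}y_i=T,\quad y_1\ge0,\quad y_{i+1}\ge c_i\ge g(y_i),\ \ i=1,\dots,N. \tag{2}$$

The three problems of [3], numbered (5), (20) and (34) there, are the following instances of (2):

- $r=0$;
- $c=0$ and $r=\alpha>0$;
- $r=-\alpha$ with $0<\alpha<\frac12$.

The *threshold policy* with threshold $\theta\ge0$ is

$$y_1^*=\theta,\qquad c_i^*=g(y_i^*),\qquad y_{i+1}^*=\max\{\theta,c_i^*\}\ \ (i<N),\qquad y_{N+1}^*=T-\sum_{i=1}^Ny_i^*.$$

It satisfies every constraint in (2), except possibly $y_{N+1}^*\ge c_N^*$. In the next section, we find the threshold for which it is optimal.

## III. The Optimal Policy

Let $S_0=0$ and $S_i=1+r+\dots+r^{i-1}$. Since $r>-1$, we have $S_i>0$ for $i\ge1$. We use the identity $S_{i+j}=S_i+r^iS_j$, and in particular $S_{j+1}=1+rS_j=S_j+r^j$.

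The following lemma handles the coupling between consecutive updates.

**Lemma 1.** *Let $d_1,\dots,d_n$ be real numbers with $d_{i+1}\ge rd_i$ for $i<n$. Then*

1. $\sum_{i=1}^n(S_{i-1}+S_i-S_n)\,d_i\ge0$;
2. $\sum_{i=1}^nd_i\ge0$, *provided that $d_1\ge0$.*

**Proof:** The two claims follow from the identities

$$\sum_{i=1}^n(S_{i-1}+S_i-S_n)\,d_i=\sum_{i=1}^{n-1}S_iS_{n-i}\,(d_{i+1}-rd_i),$$

$$\sum_{i=1}^nd_i=S_nd_1+\sum_{i=1}^{n-1}S_{n-i}\,(d_{i+1}-rd_i).$$

To verify them, collect the coefficient of $d_i$ on the right. In the second identity it is $S_{n-i+1}-rS_{n-i}=1$. In the first it is

$$S_{i-1}(1+rS_{n-i})-rS_iS_{n-i}=S_{i-1}-r^iS_{n-i}=S_{i-1}+S_i-S_n.\qquad\blacksquare$$

Now take $\theta\ge0$ with $c+r\theta\ge0$, and put $\Delta=(c+r\theta-\theta)^+$. The threshold policy is then

$$y_i^*=\theta+\Delta S_{i-1},\qquad c_i^*=c+ry_i^*,\qquad i=1,\dots,N. \tag{3}$$

Indeed, if $c+r\theta<\theta$, then every request is made at age $\theta$. If $c+r\theta\ge\theta$, then $c+r(\theta+\Delta S_{i-1})=\theta+\Delta S_i\ge\theta$. In this second case, induction gives (3) and shows that the updates are *back-to-back*, meaning that $y_{i+1}^*=c+ry_i^*$ for $i<N$. Define

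$$\lambda=c+\frac{1+2r}{1+r}\,(\theta+ry_N^*). \tag{4}$$

The next lemma shows that the threshold is optimal when the last interval has length $\lambda$, with a boundary case at $\theta=0$.

**Lemma 2.** *Let $\theta\ge0$ and $c+r\theta\ge0$. Suppose that $y_{N+1}^*=\lambda$, or that $\theta=0$ and $c_N^*\le y_{N+1}^*\le\lambda$. Then the threshold policy is the unique solution of (2).*

**Proof:** The policy is feasible, since

$$\lambda-c_N^*=\frac{(1+2r)\theta+r^2y_N^*}{1+r}\ge0.$$

Let $A^*$ be its total age. Take any feasible policy and put $d_i=y_i-y_i^*$, so that $d_{N+1}=-\sum_{i=1}^Nd_i$. Using $c_i\ge c+ry_i$ and $y_i\ge0$ in (1), and expanding around $y^*$, we get

$$A-A^*\ge\Big(\frac12+r\Big)\sum_{i=1}^Nd_i^2+\frac12d_{N+1}^2+L,\qquad L=\sum_{i=1}^N\big(c+(1+2r)y_i^*-y_{N+1}^*\big)d_i. \tag{5}$$

By (3), $(1+r)y_i^*-\theta-ry_N^*=\Delta(S_{i-1}+S_i-S_N)$. Together with (4), this gives

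$$L=\frac{1+2r}{1+r}\,\Delta\sum_{i=1}^N(S_{i-1}+S_i-S_N)\,d_i+(\lambda-y_{N+1}^*)\sum_{i=1}^Nd_i. \tag{6}$$

If $c+r\theta<\theta$, then $\Delta=0$ and $\theta>0$, so both terms vanish. Otherwise, the threshold policy is back-to-back. Subtracting $y_{i+1}^*=c+ry_i^*$ from $y_{i+1}\ge c+ry_i$ gives $d_{i+1}\ge rd_i$ for $i<N$. The first term in (6) is then nonnegative by part 1 of Lemma 1. The second term vanishes unless $\theta=0$, in which case $d_1\ge0$ and it is nonnegative by part 2. Hence $L\ge0$, and $A\ge A^*$.

If $A=A^*$, then (5) forces $y=y^*$, and (1) forces $c_i=c_i^*$ whenever $y_i^*>0$. If $y_i^*=0$, then $\theta=0$ and $y_{i+1}^*\le c$ (for $i=N$, because $\lambda=c$). So $c\le c_i\le y_{i+1}^*\le c$, and again $c_i=c_i^*$. $\blacksquare$

It remains to solve for $\theta$. Define

$$T_0=c\sum_{i=1}^NS_i,\qquad T_1=T_0+\frac{r^2S_{N-1}}{1+r}\,c,$$

$$K=S_N+\frac{(1+2r)(1+r^N)}{1+r}>0,\qquad\bar\theta=\frac{T-c}{N+1+2r}.$$

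**Theorem 1.** *Let $N\ge1$, $T>0$, $c\ge0$ and $r>-\frac12$. Problem (2) is feasible if and only if $T\ge T_0$. When it is feasible, its unique solution is the threshold policy with the following threshold.*

1. *Equal spacing. If $0\le c+r\bar\theta\le\bar\theta$, then $\theta=\bar\theta$, and $y_i^*=\theta$ for $i\le N$.*
2. *Back-to-back. If $c+r\bar\theta>\bar\theta$, that is, $(1-r)T<(N+2+r)c$, then $\theta=(T-T_1)^+/K$, and $y_i^*=cS_{i-1}+r^{i-1}\theta$ for $i\le N$.*
3. *No processing. If $c+r\bar\theta<0$, that is, $-rT>(N+1+r)c$, then $\theta=\max\{c/|r|,\,T/(N+1)\}$, and $y_i^*=\theta$ and $c_i^*=0$ for $i\le N$.*

**Proof:** For a feasible policy, apply part 2 of Lemma 1 to $d_i=y_i-cS_{i-1}$ with $n=N+1$. This gives $T\ge T_0$. Conversely, let $T\ge T_0$. Then $T\ge c$, so $\bar\theta\ge0$ and exactly one of the three cases holds.

*Case 1.* Here $\Delta=0$ and $\lambda=c+(1+2r)\bar\theta=T-N\bar\theta=y_{N+1}^*$, so Lemma 2 applies.

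*Case 2.* The recursion $z_1=x$, $z_{i+1}=c+rz_i$ has the solution $z_i=cS_{i-1}+r^{i-1}x$. Substituting it gives

$$\sum_{i=1}^Nz_i+c+\frac{1+2r}{1+r}\,(x+rz_N)=T_1+Kx. \tag{7}$$

We check that $c+r\theta\ge\theta$. This is clear if $r\ge1$. If $r<1$, put $p=c/(1-r)$, so that the case condition reads $\bar\theta<p$. For $x=p$, all $z_i$ equal $p$, and (7) gives $T_1+Kp=(N+1+2r)p+c>T$. Hence $\theta\le p$, as required.

The policy is therefore back-to-back, and (7) with $x=\theta$ gives

$$\lambda-y_{N+1}^*=T_1+K\theta-T=(T_1-T)^+.$$

If $T\ge T_1$, this is zero. If $T<T_1$, then $\theta=0$ and $y_{N+1}^*-c_N^*=T-T_0\ge0$. Lemma 2 applies in both cases.

*Case 3.* Here $r<0$, $\theta>0$ and $g(\theta)=0$. Put $\rho=T/\theta-N-1$. Either $\rho=0$, or $\theta=c/|r|$ and, by the case condition, $r<\rho<0$. In both situations,

$$\tilde g(y)=(-\rho\theta+\rho y)^+\le g(y).$$

So replacing $(c,r)$ by $(-\rho\theta,\rho)$ relaxes (2). For the relaxed problem, $\Delta=0$ and $\lambda=(1+\rho)\theta=T-N\theta$. By Lemma 2, its unique solution has $y_i^*=\theta$ and $c_i^*=0$ for $i\le N$. This policy is feasible for (2) because $g(\theta)=0$, so it is also the unique solution of (2). $\blacksquare$

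The proof is now complete. In the next two sections, we read off the policies of [3] by substitution.

## IV. Constant Allowable Distortion

Let $r=0$. Then $T_0=T_1=Nc$ and $K=2$. The problem is feasible exactly when $T\ge Nc$, and every update is processed for time $c$. If $T\ge(N+2)c$, then

$$y_1^*=\dots=y_N^*=\frac{T-c}{N+1},\qquad y_{N+1}^*=\frac{T+Nc}{N+1}.$$

If $Nc\le T<(N+2)c$, then

$$y_1^*=\frac{T-Nc}{2},\qquad y_2^*=\dots=y_N^*=c,\qquad y_{N+1}^*=\frac{T-(N-2)c}{2}.$$

These are [3, (13)–(19)], including the extreme cases $c=0$ and $T=Nc$.

## V. Age-Dependent Allowable Distortion

### A. Allowable Distortion Decreases with the Age

Let $c=0$ and $r=\alpha>0$. Then $T_0=T_1=0$, so the problem is always feasible, and $c_i^*=\alpha y_i^*$. If $\alpha\le1$, then

$$y_1^*=\dots=y_N^*=\frac{T}{N+1+2\alpha},\qquad y_{N+1}^*=\frac{(1+2\alpha)T}{N+1+2\alpha}.$$

If $\alpha>1$, the updates are back-to-back, with

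$$y_1^*=\frac TK=\frac{(\alpha^2-1)\,T}{2(\alpha^{N+2}+\alpha^2-\alpha-1)},\qquad y_i^*=\alpha^{i-1}y_1^*\quad(i\le N).$$

These are [3, (28), (29), (31)–(33)], and they contain Lemmas 1 and 2 of [3]. To match [3, (31)], multiply the numerator and denominator by $\alpha^N-1$. In [3, (32)], $y_{i-1}$ should read $y_1$.

### B. Allowable Distortion Increases with the Age

Let $c>0$ and $r=-\alpha$ with $0<\alpha<\frac12$. Then $c_i^*=(c-\alpha y_i^*)^+$. Put

$$T_2=\frac{N+2-\alpha}{1+\alpha}\,c,\qquad T_3=\frac{N+1-\alpha}{\alpha}\,c,\qquad T_4=\frac{N+1}{\alpha}\,c.$$

By (7), $T_2=T_1+Kc/(1+\alpha)>T_1$. There is no feasible policy for $T<T_0$. For larger horizons, Theorem 1 gives the following.

| Horizon | $\theta=y_1^*$ | $y_i^*$ for $2\le i\le N$ |
|---|---|---|
| $T_0\le T\le T_1$ | $0$ | $c-\alpha y_{i-1}^*$ |
| $T_1\le T\le T_2$ | $(T-T_1)/K$ | $c-\alpha y_{i-1}^*$ |
| $T_2\le T\le T_3$ | $(T-c)/(N+1-2\alpha)$ | $\theta$ |
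| $T_3\le T\le T_4$ | $c/\alpha$ | $\theta$ |
| $T\ge T_4$ | $T/(N+1)$ | $\theta$ |

Adjacent rows agree at their common endpoint. At $T=T_0$, we also have $y_{N+1}^*=c_N^*$, so the provider is never idle.

These are all the regimes of [3, Sec. IV-B], and they contain Lemmas 3 and 4 of [3]. The first two rows give the value of the parameter $\eta$ that [3, (46)–(48)] leaves to a further minimization.

The proof of [3, Lemma 4] asserts that $y_i^*\le c/(1+\alpha)$ for all $i\le N$ when $T\le T_2$. This fails for $N\ge2$ and $T_0\le T<T_2$, where $\theta<c/(1+\alpha)$ and hence $y_2^*=c-\alpha\theta>c/(1+\alpha)$. The statement of that lemma is nevertheless correct, as the table shows.

## VI. Numerical Results

As a check, we evaluate Theorem 1 for $N=3$. For $c=1$ and $r=-0.4$, the constants are $T_0=2.36$, $T_1=2.52$ and $K=1.072$.

| $c$ | $r$ | $T$ | Case | $(y_1^*,y_2^*,y_3^*,y_4^*)$ |
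|---|---|---|---|---|
| $1$ | $0$ | $10$ | 1 | $(2.25,\ 2.25,\ 2.25,\ 3.25)$ |
| $2.5$ | $0$ | $10$ | 2 | $(1.25,\ 2.5,\ 2.5,\ 3.75)$ |
| $0$ | $0.5$ | $10$ | 1 | $(2,\ 2,\ 2,\ 4)$ |
| $0$ | $1.5$ | $10$ | 2 | $(0.8511,\ 1.2766,\ 1.9149,\ 5.9574)$ |
| $1$ | $-0.4$ | $2.4$ | 2 | $(0,\ 1,\ 0.6,\ 0.8)$ |
| $1$ | $-0.4$ | $3$ | 2 | $(0.4478,\ 0.8209,\ 0.6716,\ 1.0597)$ |
| $1$ | $-0.4$ | $6$ | 1 | $(1.5625,\ 1.5625,\ 1.5625,\ 1.3125)$ |
| $1$ | $-0.4$ | $9.5$ | 3 | $(2.5,\ 2.5,\ 2.5,\ 2)$ |
| $1$ | $-0.4$ | $12$ | 3 | $(3,\ 3,\ 3,\ 3)$ |

The row with $T=2.4$ illustrates the zero-threshold regime. All other rows agree with the examples in [3, Sec. V].

## VII. Conclusions and Discussion

We showed that the age-optimal policies of [3] are instances of one threshold rule. Their optimality and uniqueness follow from the expansion (5) and Lemma 1. The same argument covers every requirement $(c+ry)^+$ with $c\ge0$ and $r>-\frac12$, including those with both $c>0$ and $r>0$.

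The condition $r>-\frac12$ makes the factor $1+2r$ in (5) and (6) positive. It corresponds to the assumption $\alpha<\frac12$ in [3, Sec. IV-B]. Requirements that decrease more steeply are not treated there or here.

## References

[1] S. Kaul, R. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE INFOCOM*, March 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. arXiv:2007.08564, 2020.

[3] M. Bastopcu and S. Ulukus. Age of information for updates with distortion: Constant and age-dependent distortion constraints. arXiv:1912.13493, December 2019.

[4] M. Bastopcu and S. Ulukus. Age of information for updates with distortion. In *IEEE ITW*, August 2019. arXiv:1904.10444.

[5] A. Arafa and S. Ulukus. Age-minimal transmission in energy harvesting two-hop networks. arXiv:1704.08679, 2017.

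[6] R. D. Yates. Lazy is timely: Status updates by an energy harvesting source. In *IEEE ISIT*, June 2015.

[7] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff. Update or wait: How to keep your data fresh. arXiv:1601.02284, version of April 2017.

[8] G. Yao, C.-C. Wang, and N. B. Shroff. Age minimization with energy and distortion constraints. arXiv:2302.13479, 2023.

[9] H. Tang, P. Ciblat, J. Wang, M. Wigger, and R. Yates. Age of information aware cache updating with file- and age-dependent update durations. arXiv:1909.05930, 2019.
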